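\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\oX}{\overline{X}}
\newcommand{\uG}{\underline{\Gamma}}
\newcommand{\lev}{L\'evy }

\title[When does more noise widen the optimal band?]{When does more noise widen the optimal band in singular control of L\'evy processes?}
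\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the discounted two-sided singular control of a \lev process with finite mean. Control costs are proportional, and the running cost is convex and steep enough for both optimal barriers to be finite. For any two such processes, we give a necessary and sufficient condition for the optimal band of one to contain that of the other for every such running cost. The condition compares the values of a family of digital optimal stopping problems. We then express it through the \lev triplet in two settings. An independent mean-zero \lev noise widens the band of every process with log-convex \lev tails, for all these costs, if and only if it is Brownian. For two symmetric processes with log-convex \lev densities, the bands are nested for all these costs and all discount rates if and only if the Gaussian coefficients and the \lev tails are ordered. Without log-convexity, Brownian noise can move both barriers strictly inward.
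\\
\noindent \small{AMS 2020 Subject Classifications: 60G51, 93E20, 60E15, 60G40}
\end{abstract}

\maketitle

\section{Introduction}

We consider a controller who can push a \lev process up or down. She pays in proportion to the size of each push, and she also pays a convex running cost of the controlled state. Problems of this kind describe inventories, cash balances and partly reversible investment. The optimal strategy is typically given by a band: nothing is done inside it, and the process is reflected at its two ends. The Brownian case was solved by Harrison and Taksar \cite{HT}.

A central prediction of such models is that more uncertainty widens the band; see, e.g., \cite{AE,Bloom,Dixit}. It comes from models with Gaussian shocks. Matom\"aki \cite{Mat} studied the effect of volatility on the two-sided problem for linear diffusions. For a stopping problem with one threshold and negative jumps, Alvarez, Matom\"aki and Rakkolainen \cite{AMR} gave conditions under which volatility and jump intensity enlarge the continuation region. We know of no corresponding result for two barriers and jumps. This paper determines when the prediction holds for \lev processes.

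Baurdoux and Yamazaki \cite{BY} solved the control problem for spectrally negative processes. They find the lower barrier by decreasing $a$ until a curve $b\mapsto\Gamma(a,b)$, written with the scale function, touches zero. For jumps of both signs, Noba and Yamazaki \cite{NY} solved the one-sided problem. In the dividend problems of \cite{MNPY,Noba} the lower barrier is prescribed, and the upper one is characterized through a singly reflected process. Mordecki and Oli\'u \cite{MO} proved, under some conditions on the costs, that a double barrier strategy is optimal in the two-sided problem for a general \lev process with finite mean. For $C^2$ running costs they identified the barriers as a saddle point of a Dynkin game.

The game does not show directly how the barriers respond to noise. The two barriers are coupled, and the value of the game is bounded and nonconstant. It is therefore neither convex nor concave, and Jensen's inequality does not apply. We return instead to the construction of \cite{BY}, and proceed in four steps. In all of them the running cost is convex and satisfies the slope condition in Assumption \ref{assump}.
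\begin{enumerate}
\item We extend that construction to every \lev process with finite mean. Each end of the narrowest optimal band is then determined without reference to the other (Theorem \ref{thm_barriers}).
\item By time reversal, the lower barrier depends on the process $X$ only through
\[
V_r^X(y)=\sup_\tau\E\big[e^{-q\tau}\big(r+(1-r)1_{\{X_\tau>y\}}\big)\big],\qquad 0\le r\le1,\quad y\ge0,
\]
where $q$ is the discount rate. We show that the band of $\tX$ contains that of $X$ for all costs if and only if $V^X\le V^{\tX}$ and $V^{-X}\le V^{-\tX}$. It is enough to test piecewise linear costs with one kink (Theorem \ref{thm_criterion}).
\item An independent mean-zero \lev noise widens the band of every process with log-convex \lev tails, for all costs, if and only if it is Brownian (Theorem \ref{thm_noise}). The drift and the asymmetry of the process are arbitrary here.
\item For symmetric processes with log-convex \lev densities, the bands are nested for all costs and discount rates if and only if the Gaussian coefficients and the \lev tails are ordered (Theorem \ref{thm_symmetric}). The costs need not be symmetric.
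\end{enumerate}
The optimality of a double barrier strategy in step (1) is essentially the result of \cite{MO}. We include a short proof, by first order conditions of the type used in \cite{BR}, because we need the formula for the barriers and we need costs with kinks. The main results are steps (2)--(4). The last two use monotonicity properties of renewal sequences due to Brown \cite{Brown} and Gripenberg \cite{Grip}; properties of this kind were applied to the dividend problem in \cite{KRS}. We transfer them from a half-line to an interval.

Log-convexity holds for the hyperexponential, variance gamma, CGMY and normal inverse Gaussian processes, and for the $\beta$-family used in \cite{BY}. It cannot simply be dropped: adding Brownian noise to a simple random walk can move both barriers strictly inward. For general asymmetric pairs the criterion in step (2) applies, but we do not reduce it to a condition on the triplets.

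Section \ref{sec_model} sets up the problem, and Section \ref{sec_barriers} constructs the barriers. Section \ref{sec_criterion} proves the criterion, which Section \ref{sec_triplet} turns into conditions on the triplet. Section \ref{sec_examples} contains examples.

For a convex function $f$, we write $f'$ for its left derivative and $f''(\diff z)$ for its second derivative measure. Inclusions of bands, and the word ``widen'', are meant in the weak sense. The zero function counts as log-convex. We use freely that sums and mixtures of log-convex functions or sequences are log-convex.

\section{Mathematical Formulation}\label{sec_model}

Let $X$ be a \lev process with $X_0=0$ and $\E|X_1|<\infty$, so that
\[
\log\E[e^{isX_1}]=i\mu s-\tfrac12\sigma^2s^2+\int_\R(e^{isz}-1-isz)\,\nu(\diff z),\qquad\int_\R(z^2\wedge|z|)\,\nu(\diff z)<\infty,
\]
with $\mu\in\R$ and $\sigma\ge0$. All \lev processes in this paper are of this kind. Monotone and compound Poisson processes are allowed. We use the usual augmentation of the filtration of $X$.

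Fix $q>0$ and unit costs $C_U,C_D\in\R$ with $C:=C_U+C_D>0$. A strategy $\pi=(U^\pi,D^\pi)$ consists of two adapted, nondecreasing, right-continuous processes that vanish at time $0-$. It is admissible if $\E\int_{[0,\infty)}e^{-qt}(\diff U^\pi_t+\diff D^\pi_t)<\infty$. From the initial state $x$, the controlled process is $Y^\pi_t:=x+X_t+U^\pi_t-D^\pi_t$. We minimize
\[
v^\pi(x):=\E\int_0^\infty e^{-qt}f(Y^\pi_t)\,\diff t+K(\pi),\qquad K(\pi):=\E\int_{[0,\infty)}e^{-qt}(C_U\diff U^\pi_t+C_D\diff D^\pi_t)
\]
over admissible strategies.

\begin{assump}\label{assump}
The function $f:\R\to\R$ is convex, $f'(-\infty)<-qC_U$ and $f'(\infty)>qC_D$.
\end{assump}

Let $\cC$ be the class of these functions. There is no growth condition; since $f$ has an affine minorant, $v^\pi(x)$ is well defined in $(-\infty,\infty]$. We put
\[
g:=f'+qC_U,
\]
so that $g$ is nondecreasing, $g(-\infty)<0$ and $g(\infty)>qC$. The \emph{mirrored problem} is obtained by replacing $X$ with $-X$ and $f$ with $f(-\,\cdot)$, and exchanging $C_U$ and $C_D$. It also satisfies Assumption \ref{assump}.

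\subsection{Reflected processes}
Let $\e$ be an independent exponential time with rate $q$, and define
\[
\oX_t:=\sup_{s\le t}X_s,\qquad R_t:=X_t-\inf_{s\le t}X_s,\qquad T_L:=\inf\{t\ge0:R_t>L\},\quad L\ge0.
\]
For $a<b$, the double barrier strategy $\pi_{a,b}=(U,D)$ is given by the Skorokhod map on $[a,b]$; see \cite{KLRS}. The controlled process $Y^{a,b}$ is strong Markov and stays in $[a,b]$. The measures $\diff U$ and $\diff D$ are carried by $\{Y^{a,b}=a\}$ and $\{Y^{a,b}=b\}$, respectively. It\^o's formula, applied to a smooth function with slope $-1$ below $a$ and slope $1$ above $b$, shows that $\E[U_t+D_t]$ grows at most linearly. Hence $\pi_{a,b}$ is admissible.

We also set $Y^{a,a}\equiv a$. When $X$ has bounded variation, $\pi_{a,a}$ denotes the Jordan decomposition of $a-x-X$.

\begin{remark}\label{rem_reflection}
For step paths, the Skorokhod map is the recursion $y\mapsto((y+\Delta X)\vee a)\wedge b$. Its continuity in the uniform norm then gives the following facts.
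\begin{enumerate}
\item $Y^{a,b}_t$ is nondecreasing in each of $x$, $a$ and $b$. If these change by at most $\varepsilon$, so does $Y^{a,b}_t$.
\item If $x\le a$, then $Y^{a,b}\le a+R$, with equality before $T_{b-a}$. Moreover $T_{b-a}=\inf\{t:D_t>0\}$, and $Y^{a,b}$ equals $b$ at this time when it is finite.
\end{enumerate}
\end{remark}

\section{The optimal barriers}\label{sec_barriers}

For $b\ge a$, let
\begin{equation}\label{def_Gamma}
\Gamma(a,b):=\E\Big[\int_0^{T_{b-a}}e^{-qt}g(a+R_t)\,\diff t+Ce^{-qT_{b-a}}\Big],\qquad\uG(a):=\inf_{b\ge a}\Gamma(a,b).
\end{equation}
For each $L$, the function $a\mapsto\Gamma(a,a+L)$ is nondecreasing, and hence so is $\uG$. If $g(a)>0$, then $\uG(a)\ge C\wedge(g(a)/q)>0$. If $L$ is so large that $\E[e^{-qT_L}]$ is small, then $\Gamma(a,a+L)<0$ for all sufficiently negative $a$. Therefore
\[
a^*(X):=\sup\{a\in\R:\uG(a)\le0\}
\]
is finite. We define $b^*(X)$ as the negative of the corresponding level in the mirrored problem.

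\begin{remark}
Suppose that $X$ is spectrally negative and not nonincreasing. By the resolvent formula for $R$ in \cite{Pis}, the function in \eqref{def_Gamma} equals $\big(C+\int_a^bW^{(q)}(b-y)g(y)\,\diff y\big)/Z^{(q)}(b-a)$, where $W^{(q)}$ and $Z^{(q)}$ are the scale functions. The numerator is the function $\Gamma$ of \cite{BY}.
\end{remark}

\begin{theorem}\label{thm_barriers}
Let $f\in\cC$. Then $a^*\le b^*$, and $\pi_{a^*,b^*}$ is admissible and optimal for every initial state. If $\pi_{a,b}$ is also optimal for every initial state, then $[a^*,b^*]\subset[a,b]$.
\end{theorem}

We call $[a^*(X),b^*(X)]$ \emph{the band of} $X$. The proof starts with smooth costs.

\begin{lemma}\label{lem_smooth}
Let $f\in\cC$ have a continuous and strictly increasing derivative. There exist $a<b$ with the following properties.
\begin{enumerate}
\item $\uG(a)=0$, and the same holds for $-b$ in the mirrored problem.
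\item For every initial state and every admissible $\pi$,
\[
\E\int_0^\infty e^{-qt}f'(Y^{a,b}_t)(Y^\pi_t-Y^{a,b}_t)\,\diff t+K(\pi)-K(\pi_{a,b})\ge0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w_{a,b}(x):=q^{-1}\E[g(Y^{a,b}_\e)]$, where the initial state is $x$. By Remark \ref{rem_reflection}(1), it is continuous in $(x,a,b)$ and nondecreasing in $x$. We first find $a<b$ such that
\begin{equation}\label{foc}
w_{a,b}(a)=0\qquad\text{and}\qquad w_{a,b}(b)=C.
\end{equation}
For fixed $L\ge0$, the function $a\mapsto w_{a,a+L}(a)$ is strictly increasing and changes sign. Its root $a_L$ is thus continuous in $L$. Put $b_L:=a_L+L$ and $\Delta(L):=w_{a_L,b_L}(b_L)$. Then $\Delta$ is continuous and $\Delta(0)=0$. The zero of $g$ lies in $[a_L,b_L]$.

Let $\xi_L\le\eta_L$ be the values of $Y^{a_L,b_L}_\e$ for the initial states $a_L$ and $b_L$. Almost surely, $\xi_L=a_L+R_\e$ and $\eta_L=b_L-(\oX_\e-X_\e)$ for all large $L$. Let $L\to\infty$ along a sequence on which $a_L$ and $b_L$ converge in $[-\infty,\infty]$. If $b_L$ were bounded, then $a_L\to-\infty$, and Fatou's lemma would give $0=\lim\E[g(\xi_L)]\le g(-\infty)<0$. Hence $b_L\to\infty$. If $a_L$ is bounded, Fatou's lemma gives $\liminf q\Delta(L)\ge g(\infty)$. Otherwise we apply it to $g(\eta_L)-g(\xi_L)\ge0$ and get $\liminf q\Delta(L)\ge g(\infty)-g(-\infty)$. In both cases $\Delta(L)>C$ for some $L$, and \eqref{foc} has a solution.

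Write $w:=w_{a,b}$ and $Y:=Y^{a,b}$ for this solution, so that $0\le w\le C$ on $[a,b]$. Take the initial state $a$. The strong Markov property and Remark \ref{rem_reflection}(2) give
\[
0=w(a)=\E\Big[\int_0^{T_L}e^{-qt}g(Y_t)\,\diff t+e^{-qT_L}w(Y_{T_L})\Big]\le\Gamma(a,a+L),\qquad L\ge0,
\]
with equality for $L=b-a$. Since $(-b,-a)$ solves \eqref{foc} for the mirrored problem, (1) follows.

Now take any initial state. The optional projection of $s\mapsto\int_s^\infty e^{-qt}f'(Y_t)\,\diff t$ is $e^{-qs}(w(Y_s)-C_U)$. By Fubini's theorem,
\[
\E\int_0^\infty e^{-qt}f'(Y_t)(U^\pi_t-D^\pi_t)\,\diff t+K(\pi)=\E\int_{[0,\infty)}e^{-qs}\big[w(Y_s)\,\diff U^\pi_s+(C-w(Y_s))\,\diff D^\pi_s\big].
\]
The right side is nonnegative, and it vanishes for $\pi=\pi_{a,b}$. Subtracting the identities for $\pi$ and $\pi_{a,b}$ proves (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_barriers}]
(i) For $0<\delta<C/4$, consider the problem with unit costs $C_U-2\delta$ and $C_D-2\delta$ and a running cost $f_\delta$ with
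\[
f_\delta'(x)=\frac{f(x+\delta)-f(x-\delta)}{2\delta}+q\delta\tanh x.
\]
We mark its data by a subscript $\delta$. Lemma \ref{lem_smooth} applies to it and gives levels $a_\delta<b_\delta$. Since $g(x-\delta)-3q\delta\le g_\delta(x)\le g(x+\delta)-q\delta$, we have
\[
\uG(a_\delta-\delta)-4\delta\le\uG_\delta(a_\delta)=0\le\uG(a_\delta+\delta)-\delta.
\]
The right inequality gives $a_\delta+\delta\ge a^*$. The left one gives $\limsup_{\delta\downarrow0}a_\delta\le a^*$, because $\uG$ is nondecreasing and is positive on $(a^*,\infty)$. Thus $a_\delta\to a^*$. In the same way $b_\delta\to b^*$, and so $a^*\le b^*$.

(ii) Let $\pi$ be admissible, and write $Y^\delta:=Y^{a_\delta,b_\delta}$ and $(U^\delta,D^\delta):=\pi_{a_\delta,b_\delta}$. The difference quotient in $f'_\delta(y)$ is a subgradient of $f$ at a point within $\delta$ of $y$. Hence, for $y$ in a fixed compact set, there is a constant $c$ such that
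\[
f(z)-f(y)\ge f'_\delta(y)(z-y)-c\delta(1+|z|),\qquad z\in\R.
\]
We have $K(\pi)\ge K_\delta(\pi)$ and $\E\int_0^\infty e^{-qt}|Y^\pi_t|\,\diff t<\infty$. Lemma \ref{lem_smooth}(2) and integration by parts therefore give
\[
v^\pi(x)\ge\E\int_0^\infty e^{-qt}\Big[f(Y^\delta_t)+\frac{q(C-4\delta)}2(U^\delta_t+D^\delta_t)+\frac{q(C_U-C_D)}2(U^\delta_t-D^\delta_t)\Big]\diff t-O(\delta).
\]
By Remark \ref{rem_reflection}(1), $U^\delta-D^\delta$ converges uniformly in $(t,\omega)$ to $Y^{a^*,b^*}-x-X$. Total variation is lower semicontinuous under this convergence. Some $\pi$ has finite cost, so Fatou's lemma shows that $\pi_{a^*,b^*}$ is well defined and admissible, also when $a^*=b^*$. It also shows that $v^\pi(x)\ge v^{\pi_{a^*,b^*}}(x)$ for every admissible $\pi$.

(iii) Suppose that $\pi_{a,b}=(U,D)$ is optimal for $x=a-1$, so that $U_0=1$. For $0<\varepsilon<1$, the strategy $(U-\varepsilon,(D-\varepsilon)^+)$ is admissible, and its controlled process is $Y^{a,b}-(\varepsilon-D)^+$. Comparing the two costs gives
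\[
\E\int_0^\infty e^{-qt}\big[f(Y^{a,b}_t)-f\big(Y^{a,b}_t-(\varepsilon-D_t)^+\big)+qC_D(D_t\wedge\varepsilon)\big]\diff t+C_U\varepsilon\le0.
\]
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. By bounded convergence and Remark \ref{rem_reflection}(2), the left side tends to $\Gamma(a,b)$. Thus $\uG(a)\le0$ and $a\le a^*$. The mirrored problem gives $b\ge b^*$.
\end{proof}

\section{Comparison criterion}\label{sec_criterion}

For $0\le r\le1$ and $y\in\R$, let
\begin{equation}\label{def_V}
V_r(y)=V^X_r(y):=\sup_\tau\E\big[e^{-q\tau}\big(r+(1-r)1_{\{X_\tau>y\}}\big)\big].
\end{equation}
The supremum is over stopping times of $X$, and the reward is zero on $\{\tau=\infty\}$. This is the value of a claim that pays $1$ above the level $y$ and can be surrendered at any time for $r$. We have $r\le V_r\le1$, and $V_r(y)=1$ for $y<0$. The function is $1$-Lipschitz in $r$. In $y$ it is nonincreasing and lower semicontinuous, and hence right-continuous.

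\begin{definition}
We write $X\preceq\tX$ if $V^X_r(y)\le V^{\tX}_r(y)$ for all $0\le r\le1$ and $y\ge0$.
\end{definition}

\begin{theorem}\label{thm_criterion}
Fix $q$, $C_U$ and $C_D$. For any two \lev processes $X$ and $\tX$ with finite mean, the following are equivalent.
\begin{enumerate}
\item $a^*(\tX)\le a^*(X)$ for every $f\in\cC$.
\item $a^*(\tX)\le a^*(X)$ for every $f\in\cC$ that is linear on each side of the origin.
\item $X\preceq\tX$.
\end{enumerate}
Consequently, the band of $\tX$ contains that of $X$ for every $f\in\cC$ if and only if $X\preceq\tX$ and $-X\preceq-\tX$.
\end{theorem}

To prove this, we first solve \eqref{def_V} in terms of the largest rise of $X$ before $\e$,
\[
M:=\sup_{t\le\e}R_t=\sup_{0\le s\le t\le\e}(X_t-X_s).
\]
Let $\zeta$ be uniform on $(0,1)$ and independent of $(X,\e)$. For $L\in[0,\infty]$ and $\theta\in[0,1]$, put
\[
J:=\{M>L\}\cup\{M=L,\ \zeta<\theta\}.
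\]
Every $r\in[0,1]$ equals $\p(J)$ for some $(L,\theta)$.

\begin{lemma}\label{lem_V}
If $r=\p(J)$, then $V_r(y)=\p(\{\oX_\e>y\}\cup J)$ for all $y\ge0$. In particular, $V_0(y)=\p(\oX_\e>y)$.
\end{lemma}

\begin{proof}
Let $E(y):=\{\oX_\e>y\}\cup J$, and let $\tau$ be a stopping time. On $\{\tau<\e\}$, let $M'$ be the largest rise of $X$ on $[\tau,\e]$, and define $J'$ from $M'$ as $J$ is defined from $M$. By the strong Markov property and the lack of memory of $\e$, the expected reward of $\tau$ is the probability of
\[
E_\tau:=\{\tau<\e\}\cap(\{X_\tau>y\}\cup J').
\]
Since $M'\le M$, we have $E_\tau\subset E(y)$, and so $V_r(y)\le\p(E(y))$. If $y\ge L$, then $E(y)=J$, and $\tau=0$ gives equality.

Let $y<L$. Choose $z\in(y,L)$ that is not an atom of $\oX_\e$, nor of $\oX_t$ for any rational $t$. Let $\tau$ be the first exit time of $X$ from $[z-L,z]$. We claim that $E(z)\subset E_\tau$ almost surely. There are three cases.

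If $\e<\tau$, then $\oX_\e<z$ and $M<L$, so $E(z)$ does not occur. If $\tau<\e$ and $X_\tau\ge z$, then $E_\tau$ occurs. Suppose finally that $\tau<\e$ and $X_\tau\le z-L$. Then $\oX_\tau<z$, since otherwise $\oX$ would equal $z$ on an interval to the right of $\tau$. The largest rise on $[0,\tau]$ is thus less than $L$. As $X$ is at its running minimum at time $\tau$, the variable $M$ is the maximum of that rise and $M'$. Hence $J$ implies $J'$. Also, $\oX_\e>z$ implies $M'>L$.

This proves the claim, so $V_r(y)\ge\p(E(z))$. Only countably many $z$ were excluded, and we may let $z\downarrow y$.
\end{proof}

\begin{proposition}\label{prop_formula}
For $f\in\cC$, $a\in\R$ and $0\le r\le1$, define
\begin{equation}\label{def_G}
G_r(a):=qCr+(1-r)g(a)+\int_{[a,\infty)}\big(V_r(z-a)-r\big)f''(\diff z).
\end{equation}
Then $\inf_rG_r(a)=q\,(C\wedge\uG(a))$. In particular, $a^*(X)=\sup\{a:\inf_rG_r(a)\le0\}$.
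\end{proposition}

\begin{proof}
Let $r=\p(J)$. Lemma \ref{lem_V} gives $V_r(y)-r=\p(\oX_\e>y;J^c)$. We also have $g(a+m)-g(a)=f''([a,a+m))$ for $m\ge0$. Hence
\[
G_r(a)=qC\,\p(J)+\E[g(a+\oX_\e);J^c].
\]
For fixed $t$, the process $(X_t-X_{(t-s)-})_{s\le t}$ has the law of $(X_s)_{s\le t}$. This reversal exchanges $R_t$ with $\oX_t$ and preserves the largest rise. Thus $(\oX_\e,M)$ has the law of $(R_\e,M)$. Moreover $\{M\le L\}=\{\e<T_L\}$ almost surely.

It follows that $G_r(a)=q\Gamma(a,a+L)$ when $\theta=0$ and $L<\infty$. When $L=\infty$, or when $\theta=1$ and $L>0$, the value $G_r(a)$ is a limit of such values. When $\theta=1$ and $L=0$, it equals $qC$. Finally, it is affine in $\theta$. These facts prove the claim.
\end{proof}

The equation $G_0(a)=0$ reads $\E[f'(a+\oX_\e)]+qC_U=0$. This is the equation of \cite{NY} for one-sided control. The terms with $r>0$ account for the second barrier.

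We will use the following costs. For $p_1,p_2>0$ with $p_1+p_2<1$, let $\kappa:=qC/(1-p_1-p_2)$ and
\begin{equation}\label{linear_cost}
f(x):=(\kappa p_1+qC_U)\max(-x,0)+(\kappa p_2+qC_D)\max(x,0).
\end{equation}
Then $f\in\cC$, $f''=\kappa\delta_0$, and $g=-\kappa p_1$ on $(-\infty,0]$. Formula \eqref{def_G} becomes
\begin{equation}\label{linear_G}
G_r(-y)=\kappa\big(V_r(y)-p_1-rp_2\big),\qquad y\ge0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm_criterion}]
Since $f''\ge0$, condition (3) gives $G^X_r\le G^{\tX}_r$ for all $r$. Then (1) follows from Proposition \ref{prop_formula}. Clearly (1) implies (2).

Suppose that (3) fails. By right-continuity, there are $r$ and $0\le y<z$ with $V^X_r(z)>V^{\tX}_r(y)$. Choose a stopping time $\tau$ for which
\[
\alpha:=\E[e^{-q\tau};X_\tau>z]\qquad\text{and}\qquad\beta:=\E[e^{-q\tau};X_\tau\le z]
\]
satisfy $\alpha+r\beta>V^{\tX}_r(y)$. As $V^{\tX}_r\ge r$, we have $\alpha>0$. For $0<\varepsilon<1$, put
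\[
p_1:=(1-\varepsilon)^2\alpha,\qquad p_2:=(1-\varepsilon)^2\beta+\varepsilon(1-\varepsilon).
\]
These numbers are positive and their sum is less than one. For every $s\in[0,1]$, both $\alpha+s\beta$ and $s$ are at most $V^X_s(z)$. Therefore
\[
p_1+sp_2\le(1-\varepsilon)V^X_s(z)\le V^X_s(z)-\varepsilon\alpha.
\]
On the other hand, $p_1+rp_2>V^{\tX}_r(y)$ for small $\varepsilon$. For the cost \eqref{linear_cost}, formula \eqref{linear_G} now gives $a^*(X)\le-z<-y\le a^*(\tX)$. So (2) fails.

The last assertion follows by applying the equivalence to the mirrored problem as well.
\end{proof}

We also need that the order is closed. Recall that pointwise convergence of characteristic exponents is equivalent to weak convergence of the \lev processes in the Skorokhod space; see Corollary VII.3.6 of \cite{JS}.

\begin{lemma}\label{lem_closed}
If $X^n\preceq\tX^n$ for all $n$, and $X^n\to X$ and $\tX^n\to\tX$ in law, then $X\preceq\tX$.
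\end{lemma}

\begin{proof}
Let $\phi:\R\to[0,1]$ be Lipschitz with constant $\ell$, and put $\mathcal V(X):=\sup_\tau\E[e^{-q\tau}\phi(X_\tau)]$. We show that $\mathcal V(X^n)\to\mathcal V(X)$. Rounding stopping times upward shows that restricting them to $\{0,\eta,\dots,k\eta\}$ lowers the value by at most
\[
q\eta+\E\Big[1\wedge\ell\sup_{t\le\eta}|X_t|\Big]+e^{-qk\eta}.
\]
The corresponding bound for $X^n$ converges to this one, which can be made arbitrarily small. The restricted value is obtained by applying the map $\psi\mapsto\max\{\phi,e^{-q\eta}\E[\psi(\cdot+X_\eta)]\}$ to $\phi$ a total of $k$ times. This map preserves the bounds and the Lipschitz constant. By induction, its iterates for $X^n$ converge locally uniformly to those for $X$. The convergence of $\mathcal V$ follows.

Now choose $\phi$ between $r+(1-r)1_{(y+\varepsilon,\infty)}$ and $r+(1-r)1_{(y,\infty)}$. We obtain
\[
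V^X_r(y+\varepsilon)\le\liminf_nV^{X^n}_r(y)\qquad\text{and}\qquad\limsup_nV^{X^n}_r(y+\varepsilon)\le V^X_r(y)
\]
for all $y$ and $\varepsilon>0$, and likewise for $\tX$. Hence $V^X_r(y+2\varepsilon)\le V^{\tX}_r(y)$. Let $\varepsilon\downarrow0$.
\end{proof}

\section{Conditions on the L\'evy triplet}\label{sec_triplet}

\begin{definition}
The process $X$ has \emph{log-convex tails} if $z\mapsto\nu(z,\infty)$ and $z\mapsto\nu(-\infty,-z)$ are log-convex on $(0,\infty)$. It has a \emph{log-convex density} if $\nu$ has a density that is log-convex on each side of the origin.
\end{definition}

The second property implies the first. Neither restricts $\mu$ or $\sigma$.

\begin{theorem}\label{thm_noise}
Fix $q$, $C_U$ and $C_D$, and let $N$ be a \lev process with mean zero. The following are equivalent.
\begin{enumerate}
\item $a^*(X+N)\le a^*(X)$ for every $f\in\cC$ and every \lev process $X$ with finite mean and log-convex tails that is independent of $N$.
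\item $N$ has no positive jumps.
\end{enumerate}
Consequently, the band of $X+N$ contains that of $X$ for all such $f$ and $X$ if and only if $N$ is a multiple of a standard Brownian motion.
\end{theorem}

\begin{theorem}\label{thm_symmetric}
Fix $C_U$ and $C_D$. Let $X$ and $\tX$ be symmetric \lev processes with finite mean and log-convex densities, with triplets $(0,\sigma,\nu)$ and $(0,\tilde\sigma,\tilde\nu)$. The following are equivalent.
\begin{enumerate}
\item The band of $\tX$ contains that of $X$ for every $q>0$ and every $f\in\cC$.
\item $\sigma\le\tilde\sigma$, and $\nu(z,\infty)\le\tilde\nu(z,\infty)$ for all $z>0$.
\end{enumerate}
\end{theorem}

We prove the sufficiency of the conditions (2) for random walks and then pass to the limit. Their necessity is proved at the end of the section.

\subsection{Random walks}
In this subsection, $X$ is a compound Poisson process on $\Z$ with jumps of size $k$ at rate $\nu_k>0$, for every $k\ne0$. We consider two conditions, of which the second implies the first.
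\begin{itemize}
\item[(T)] The sequences $(\sum_{k\ge j}\nu_k)_{j\ge1}$ and $(\sum_{k\ge j}\nu_{-k})_{j\ge1}$ are log-convex.
\item[(D)] The sequences $(\nu_j)_{j\ge1}$ and $(\nu_{-j})_{j\ge1}$ are log-convex.
\end{itemize}
It is convenient to follow the distance $S_t:=y-X_t$ to the level $y\in\Z$. We write $\E_y$ for the corresponding expectation. The generator of $S$ is
\[
\cL\phi(y)=\sum_k\nu_k\big(\phi(y-k)-\phi(y)\big),
\]
and we call $\phi$ \emph{harmonic} at $y$ if $\cL\phi(y)=q\phi(y)$. A bounded function that is harmonic on a set is determined by its values off that set.

For $0\le n\le\infty$, let $\tau_n:=\inf\{t\ge0:S_t\le0\text{ or }S_t>n\}$, and define
\[
A_n(y):=\E_y[e^{-q\tau_n};S_{\tau_n}=0],\qquad u:=A_\infty,\qquad H^-\phi(y):=\E_y[e^{-q\tau_\infty}\phi(S_{\tau_\infty})].
\]
Thus $A_n(0)=1$, and $A_n$ vanishes for $y<0$ and for $y>n$. Clearly $A_n(y)$ is nondecreasing in $n$.

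The first lemma concerns a half-line. Part (1) follows the argument of Brown \cite{Brown}, and part (2) is a discrete version of a theorem of Gripenberg \cite{Grip}.

\begin{lemma}\label{lem_halfline}
\begin{enumerate}
\item Assume (T). If $\phi$ is nonnegative and nondecreasing on $\{y\le0\}$, then $H^-\phi$ is nonnegative and nonincreasing on $\{y\ge0\}$. In particular, this holds for $u=H^-1_{\{0\}}$.
\item Assume (D). Then $u$ is convex on $\{y\ge0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The strict ascending ladder heights of $X$ killed at $\e$ form a renewal process with a defective step law $p$. We give a step the value $\infty$ when killing occurs first. Let $m_i$ be the expected time that $X$ spends at $-i$ before it becomes positive or is killed. Then
\[
p(j)=\sum_{i\ge0}m_i\nu_{i+j},\qquad j\ge1.
\]
Put $\bar p(j):=1-\sum_{k=1}^jp(k)$ for $j\ge0$. This is a positive constant plus $\sum_{k>j}p(k)$. Hence $\bar p$ is log-convex under (T), and $p$ is log-convex under (D).

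(1) The age of the renewal process is a Markov chain. It moves from $i$ to $i+1$ with probability $\bar p(i+1)/\bar p(i)$, and to $0$ otherwise. This ratio is nondecreasing in $i$, so the chain is stochastically monotone. As it starts from its least state, it is stochastically nondecreasing in time. Given the age $i$, the residual life exceeds $j$ with probability $\bar p(i+j)/\bar p(i)$, which is also nondecreasing in $i$. Therefore the residual life $O_k\in\{1,2,\dots,\infty\}$ at time $k$ is stochastically nondecreasing in $k$.

For $y\ge1$ we have $H^-\phi(y)=\E[\phi(1-O_{y-1})]$, where $\phi(-\infty)$ is read as $0$. This is nonincreasing in $y$, and it is at most $\phi(0)=H^-\phi(0)$.

(2) The function $u$ is the renewal sequence of $p$. Let $d(k):=u(k-1)-u(k)\ge0$ for $k\ge1$. Taking differences in $u(k)=\sum_{j=1}^kp(j)u(k-j)$ gives
\[
d(k)=\sum_{j=1}^{k-1}p(j)d(k-j)-p(k),\qquad k\ge2.
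\]
In particular $d(2)\le d(1)$. Suppose that $d(1)\ge\dots\ge d(k)$ for some $k\ge2$, and put $\beta:=p(k+1)/p(k)$. Since $p$ is log-convex and summable, $\beta\le1$. Moreover $\beta p(j)-p(j+1)$ is nonnegative for $j\le k$ and nonpositive for $j\ge k$. Hence
\begin{align*}
d(k+1)-\beta d(k)&=p(1)d(k)-\sum_{j=1}^{k-1}\big(\beta p(j)-p(j+1)\big)d(k-j)\\
&\le d(k)\big[1-\bar p(k)-\beta(1-\bar p(k-1))\big].
\end{align*}
Summing $p(j+1)\ge\beta p(j)$ over $j\ge k$ and using $\beta\le1$ gives $\bar p(k)\ge\beta\bar p(k-1)$. Thus $d(k+1)\le d(k)$, which completes the induction.
\end{proof}

We pass to an interval by an alternating series of one-sided passages, a classical device for two-sided exit problems; see, e.g., \cite{Kemp}. What matters here is that every term of the series is monotone in the same direction.

\begin{lemma}\label{lem_interval}
Let $n\ge0$ be an integer.
\begin{enumerate}
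\item Under (T), $A_n$ is nonincreasing on $\{y\ge0\}$.
\item Under (D), $A_n(y)\ge A_{n+1}(y+1)$ for all $y\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi_0$ be bounded on $\Z$, harmonic on $\{1,\dots,n\}$, and nonnegative and nonincreasing on $\{y\ge0\}$. Let $\psi$ be the function that is harmonic on $\{1,\dots,n\}$, equals $\phi_0$ on $\{y\le0\}$, and vanishes on $\{y>n\}$. We claim that, under (T),
\begin{equation}\label{claim}
\psi\text{ is nonincreasing on }\{0,\dots,n+1\}.
\end{equation}

Define $H^+$ in the same way as $H^-$, using the first time at which $S>n$. Put
\[
\phi_1:=H^+\phi_0,\qquad\phi_2:=H^-\phi_1,\qquad\phi_3:=H^+\phi_2,\qquad\dots
\]
We apply Lemma \ref{lem_halfline}(1) and its mirror image in turn. They show that the odd terms are nonnegative and nondecreasing on $\{y\le n+1\}$, and that the even terms are nonnegative and nonincreasing on $\{y\ge0\}$.

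Each crossing of the interval takes at least one jump and is discounted. The supremum norms of the $\phi_j$ therefore decay geometrically, and $\sum_j(-1)^j\phi_j$ converges uniformly. The sum is harmonic on $\{1,\dots,n\}$. It vanishes on $\{y>n\}$, where $\phi_{2j+1}=\phi_{2j}$. It equals $\phi_0$ on $\{y\le0\}$, where $\phi_{2j+2}=\phi_{2j+1}$. So the sum is $\psi$. Every term $(-1)^j\phi_j$ is nonincreasing on $\{0,\dots,n+1\}$, and \eqref{claim} follows.

For (1), take $\phi_0=u$. Then $\psi=A_n$.

For (2), put $c:=u(1)-A_{n+1}(1)\ge0$, and take $\phi_0(y):=(1+c)u(y)-u(y+1)$. By Lemma \ref{lem_halfline}, this function has the required properties. It equals $1-A_{n+1}(1)$ at $0$, equals $-1$ at $-1$, and vanishes below $-1$. The function $A_n(y)-A_{n+1}(y+1)$ has the same values on $\{y\le0\}$, is harmonic on $\{1,\dots,n\}$, and vanishes on $\{y>n\}$. It is therefore $\psi$. Since $\psi(n+1)=0$, it is nonnegative on $\{y\ge0\}$ by \eqref{claim}.
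\end{proof}

These kernels describe the increments of $V_r$. Write $\nabla\phi(y):=\phi(y-1)-\phi(y)$.

\begin{lemma}\label{lem_structure}
Let $0<r\le1$. There is an integer $n\ge0$ such that $V_r$ is harmonic on $I:=\{0,\dots,n-1\}$ and equals the reward $r+(1-r)1_{\{y<0\}}$ on $\Z\setminus I$. If $n\ge1$, then $\nabla V_r$ is a nonnegative combination of $A_{n-1}$ and $A_n$.
\end{lemma}

\begin{proof}
Let $F_n(y):=\p(\oX_\e>y\text{ or }M>n)$ for $n\ge-1$. This function equals $1$ for $y<0$, and it equals $\p(M>n)$ for $y\ge n$. Choose $n\ge0$ with $\p(M>n)\le r\le\p(M>n-1)$. By Lemma \ref{lem_V} with $L=n$, the function $V_r$ is a convex combination of $F_{n-1}$ and $F_n$, and $V_r(y)=r$ for $y\ge n$.

Let $0\le y\le n$. Start $S$ at $y$, and move it back to $n$ whenever it jumps above $n$. The resulting process is $\min(y-X_t,n-R_t)$, so $F_n(y)$ is the probability that it becomes negative before $\e$. Conditioning on the first jump shows that $F_n$ is harmonic on $\{0,\dots,n\}$. Hence $\nabla F_n$ is harmonic on $\{1,\dots,n\}$, and it vanishes for $y<0$ and for $y>n$. Thus $\nabla F_n=(1-F_n(0))A_n$. The same argument applies to $F_{n-1}$ when $n\ge1$.
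\end{proof}

Let $\tX$ be any compound Poisson process on $\Z$, with corresponding generator $\widetilde\cL$. Let $\widetilde{\mathcal G}$ be the discounted Green matrix of $-\tX$ killed on leaving $I$. We extend functions on $I$ by zero. Stopping on exit from $I$ and using Dynkin's formula gives
\begin{equation}\label{perturbation}
V^{\tX}_r\ge V^X_r+\widetilde{\mathcal G}(\widetilde\cL-\cL)V^X_r\qquad\text{on }\Z.
\end{equation}

\begin{proposition}\label{prop_walks}
We have $X\preceq\tX$ in each of the following cases.
\begin{enumerate}
\item $X$ satisfies (T), and $\tX=X+N$. Here $N$ is an independent compound Poisson process on $\Z$ with mean zero and no jumps greater than $1$.
\item $X$ and $\tX$ are symmetric, have positive rates and satisfy (D), and $\gamma_j:=\sum_{k\ge j}(\tilde\nu_k-\nu_k)\ge0$ for all $j\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
It is enough to treat integer levels, and by continuity we may take $r>0$. If $n=0$ in Lemma \ref{lem_structure}, the last term of \eqref{perturbation} is zero.

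(1) For $n\ge1$, Lemmas \ref{lem_structure} and \ref{lem_interval}(1) show that $V^X_r$ is convex on $\{y\ge-1\}$. A jump of $-N$ from a point of $I$ stays in this set. Jensen's inequality gives $(\widetilde\cL-\cL)V^X_r\ge0$ on $I$, and \eqref{perturbation} applies.

(2) Let $\mathcal G$ be the discounted Green matrix of $S$ on $I$. We first prove that
\begin{equation}\label{key}
\mathcal G(\widetilde\cL-\cL)V^X_r\ge0.
\end{equation}
By symmetry and summation by parts,
\[
(\widetilde\cL-\cL)V^X_r(y)=\sum_{j\ge1}\gamma_j\big[\nabla V^X_r(y-j+1)-\nabla V^X_r(y+j)\big].
\]
By Lemma \ref{lem_structure}, it suffices to show that $\mathcal Gh\ge0$ for
\[
h(y):=A_m(y-j+1)-A_m(y+j),\qquad j\ge1,\quad m\in\{n-1,n\},\quad n\ge1.
\]

Let $\mathcal G_s$ be the Green matrix on $\{s,\dots,n-1\}$, so that $\mathcal G_0=\mathcal G$ and $\mathcal G_n=0$. These matrices are symmetric. Fix $0\le s\le n-1$ and put $l:=n-1-s$. The strong Markov property at the first visit to $s$ gives
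\[
\mathcal G_s(x,y)-\mathcal G_{s+1}(x,y)=A_l(x-s)\,\mathcal G_s(s,y)=\mathcal G_s(s,s)\,A_l(x-s)\,A_l(y-s).
\]
Summing over $s$, we see that it is enough to prove $\sum_yA_l(y-s)h(y)\ge0$ for each $s$.

If $s\ge j-1$, then $h(y)\ge0$ for all $y\ge s$ by Lemma \ref{lem_interval}(1), and the sum is nonnegative. If $s<j-1$, shifting the indices in its two parts gives
\[
\sum_yA_l(y-s)h(y)=\sum_{i\ge0}\big[A_m(i)A_l(i+j-1-s)-A_l(i)A_m(i+j+s)\big].
\]
Here $A_m(i)\ge A_l(i)$, since $m\ge l$. Applying Lemma \ref{lem_interval}(2) a total of $2s+1$ times, and then using $n+s\ge m$, we also get
\[
A_l(i+j-1-s)\ge A_{n+s}(i+j+s)\ge A_m(i+j+s).
\]
So every term is nonnegative, and \eqref{key} is proved.

Inequality \eqref{perturbation} involves $\widetilde{\mathcal G}$ rather than $\mathcal G$, so we interpolate. For $0\le\lambda\le1$, let $X^\lambda$ have the rates $(1-\lambda)\nu_k+\lambda\tilde\nu_k$, and put $V^\lambda:=V^{X^\lambda}_r$. Each $X^\lambda$ is symmetric and satisfies (D). Let $\mathcal D:=\widetilde\cL-\cL$, and let $c$ be its norm as an operator on bounded functions.

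Fix $\lambda<\lambda+\varepsilon\le1$. Let $\mathcal G^\lambda$ and $\mathcal G^{\lambda+\varepsilon}$ be the two Green matrices on the set $I$ that belongs to $V^\lambda$. Their norms are at most $1/q$, and
\[
\mathcal G^{\lambda+\varepsilon}-\mathcal G^\lambda=\varepsilon\,\mathcal G^{\lambda+\varepsilon}\mathcal D\,\mathcal G^\lambda.
\]
The proof of \eqref{key} gives $\mathcal G^\lambda\mathcal DV^\lambda\ge0$. Hence, by \eqref{perturbation},
\[
V^{\lambda+\varepsilon}\ge V^\lambda+\varepsilon\,\mathcal G^{\lambda+\varepsilon}\mathcal DV^\lambda\ge V^\lambda-\varepsilon^2c^2/q^2.
\]
Take $\varepsilon=1/k$, sum over $k$ steps, and let $k\to\infty$. This gives $V^1\ge V^0$.
\end{proof}

\subsection{Sufficiency}
Let $X$ have the triplet $(\mu,\sigma,\nu)$, and let $0<h\le1$. Write $[z]_h$ for the point of $h\Z$ nearest to $z$, with ties rounded toward zero. Put $c_h:=\mu-\int[z]_h\,\nu(\diff z)$. Let $X^{[h]}$ be the compound Poisson process on $h\Z$ with the following jumps:
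\begin{itemize}
\item jumps $[z]_h$ at rate $\nu(\diff z)$, for $|z|>h/2$;
\item jumps $h$ and $-h$, each at rate $\sigma^2/(2h^2)$;
\item jumps $h\,\mathrm{sgn}(c_h)$ at rate $|c_h|/h$.
\end{itemize}
It has mean $\mu$. Since $|[z]_h|\le2|z|1_{\{|z|>h/2\}}$, dominated convergence shows that $hc_h\to0$, and that the characteristic exponent of $X^{[h]}$ tends to that of $X$ as $h\downarrow0$.

Let $X^{(h)}$ be $X^{[h]}$ with further jumps $kh$ at rate $h2^{-|k|}$, for every $k\ne0$. All its rates are positive, and it also converges to $X$. Raising the first term of a log-convex sequence preserves log-convexity. Therefore $X^{(h)}/h$ satisfies (T) if $X$ has log-convex tails, and it satisfies (D) if $X$ has a log-convex density.

\begin{proof}[Proof that (2) implies (1) in Theorem \ref{thm_noise}]
The process $N^{[h]}$ has mean zero and no jumps greater than $h$. Take it independent of $X^{(h)}$. Proposition \ref{prop_walks}(1) gives $X^{(h)}\preceq X^{(h)}+N^{[h]}$. By Lemma \ref{lem_closed}, $X\preceq X+N$, and Theorem \ref{thm_criterion} applies.
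\end{proof}

\begin{proof}[Proof that (2) implies (1) in Theorem \ref{thm_symmetric}]
Here $c_h=0$ for both processes, so $X^{(h)}$ and $\tX^{(h)}$ are symmetric. For this pair,
\[
\gamma_j=\tilde\nu\big((j-\tfrac12)h,\infty\big)-\nu\big((j-\tfrac12)h,\infty\big)+\frac{\tilde\sigma^2-\sigma^2}{2h^2}1_{\{j=1\}}\ge0.
\]
Proposition \ref{prop_walks}(2) and Lemma \ref{lem_closed} give $X\preceq\tX$ for every $q$. By symmetry we also have $-X\preceq-\tX$, and Theorem \ref{thm_criterion} applies.
\end{proof}

\subsection{Necessity}
Both proofs use only the case $r=0$ of the order.

\begin{proof}[End of the proof of Theorem \ref{thm_noise}]
Assume (1). Let $N$ have the triplet $(0,\sigma,\nu)$ and the generator $\mathcal A$. Take $X_t=\mu t$ with $\mu>0$, and put
\[
\tX:=X+N,\qquad\varepsilon:=q/\mu,\qquad\tau:=\inf\{t:\tX_t>1\}.
\]
Theorem \ref{thm_criterion} and Lemma \ref{lem_V} give
\begin{equation}\label{drift_bound}
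\E[e^{-q\tau}]\ge e^{-\varepsilon},\qquad\text{and hence}\qquad\E\int_0^\tau e^{-qt}\,\diff t\le1/\mu.
\end{equation}

Let $\phi$ be the $C^2$ function with $\phi(x)=e^x$ for $x\le0$ and $\phi''(x)=e^{-|x|}$ on $\R$. Put $\psi(x):=\phi(\varepsilon(x-1))$. Then $\mu\psi'=q\psi$ on $(-\infty,1]$, and $\psi(x)\ge1+\varepsilon(x-1)$ on $\R$. Since $0\le\phi'\le2$ and $\phi''\le1$,
\[
\mathcal A\psi\le\varepsilon\,\eta(\varepsilon),\qquad\eta(\varepsilon):=\tfrac12\sigma^2\varepsilon+\int_\R(\varepsilon z^2\wedge2|z|)\,\nu(\diff z).
\]
Note that $\eta(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Dynkin's formula and Fatou's lemma give
\[
\E[e^{-q\tau}]+\varepsilon\,\E[e^{-q\tau}(\tX_\tau-1)]\le\E[e^{-q\tau}\psi(\tX_\tau)]\le e^{-\varepsilon}+\varepsilon\,\eta(\varepsilon)\,\E\int_0^\tau e^{-qt}\,\diff t.
\]
With \eqref{drift_bound}, this yields $\mu\,\E[e^{-q\tau}(\tX_\tau-1)]\le\eta(\varepsilon)$. On the other hand, the compensation formula and the substitution $t=s/\mu$ give
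\[
\mu\,\E[e^{-q\tau}(\tX_\tau-1)]=\E\int_0^{\mu\tau}e^{-\varepsilon s}\int_\R(s+N_{s/\mu}+z-1)^+\,\nu(\diff z)\,\diff s.
\]
As $\mu\to\infty$, we have $N_{s/\mu}\to0$ uniformly for $s\le1$, and so $\liminf\mu\tau\ge1$. By Fatou's lemma, $\int_0^1\int_\R(s+z-1)^+\,\nu(\diff z)\,\diff s=0$. Thus $\nu(0,\infty)=0$, which is (2).

By the mirrored problem, $b^*(X+N)\ge b^*(X)$ for all $f$ and $X$ as in (1) if and only if $N$ has no negative jumps. This proves the last assertion.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm_symmetric}]
Assume (1). By Theorem \ref{thm_criterion} and Lemma \ref{lem_V}, $\sup_{t\le\e}X_t$ is stochastically smaller than $\sup_{t\le\e}\tX_t$ for every $q$. We let $q\to\infty$.

The processes $(\sqrt q\,X_{t/q})_{t\ge0}$ converge in law to $\sigma B$, where $B$ is a standard Brownian motion. Hence $\sqrt q\,\oX_\e$ converges in law to $\sigma$ times an exponential variable with rate $\sqrt2$. The same holds for $\tX$, and so $\sigma\le\tilde\sigma$.

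Let $\mathcal A$ be the generator of $X$. Let $\phi$ be smooth, zero near the origin, and constant near each of $\pm\infty$. Then $q\,\E[\phi(X_\e)]=\E[\mathcal A\phi(X_\e)]\to\int\phi\,\diff\nu$. Since $\nu$ has no atoms, $q\,\p(X_\e>z)\to\nu(z,\infty)$ for $z>0$, and likewise for $\tX$. For $0<\delta<z$, the stochastic order and the strong Markov property give
\[
\p(X_\e>z)\,\p(\tX_\e>-\delta)\le\p\Big(\sup_{t\le\e}\tX_t>z\Big)\,\p(\tX_\e>-\delta)\le\p(\tX_\e>z-\delta).
\]
Multiplying by $q$ and passing to the limit, we get $\nu(z,\infty)\le\tilde\nu(z-\delta,\infty)$. Let $\delta\downarrow0$.
\end{proof}

\section{Examples}\label{sec_examples}

\subsection{Changes of scale}
Let $X$ be any \lev process with finite mean, and let $c\ge1$. For $y\ge0$ we have $V^{cX}_r(y)=V^X_r(y/c)\ge V^X_r(y)$. Replacing $X$ with $(X_{ct})_{t\ge0}$ replaces $q$ with $q/c$ in \eqref{def_V}, which also raises $V_r$. By Theorem \ref{thm_criterion}, each of these changes widens the band for every $f\in\cC$.

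\subsection{Completely monotone jumps}
A completely monotone function is a mixture of exponentials, and so it is log-convex. This covers the \lev densities of the hyperexponential, variance gamma, CGMY and normal inverse Gaussian processes, and of the $\beta$-family \cite{Kuz}. Suppose that the mean is finite. By Theorem \ref{thm_noise}, raising the Gaussian coefficient in any of these models widens the band for every $f\in\cC$.

Next let $\mu=0$ and $\nu(\diff z)=c\,e^{-\lambda|z|}|z|^{-1-\alpha}\,\diff z$, with $c\ge0$, $\lambda>0$ and $-1\le\alpha<2$. By Theorem \ref{thm_symmetric}, the band widens when $c$ increases or $\lambda$ decreases. The condition $\mu=0$ matters. The proof of Theorem \ref{thm_noise} shows that adding these symmetric jumps to a large positive drift moves the lower barrier strictly inward for some cost of the form \eqref{linear_cost}.

\subsection{A band that shrinks}
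Our last example shows that log-convexity cannot be removed from Theorem \ref{thm_noise} or from Theorem \ref{thm_symmetric}.

\begin{proposition}
Let $X$ jump by $1$ and by $-1$, each at rate one, and let $B$ be an independent standard Brownian motion. Let $q>0$ and $C_U=C_D>0$. There is a cost $f(x)=c|x|$ in $\cC$ such that, for all small $\sigma>0$,
\[
a^*(X)\le-1<a^*(X+\sigma B)\le b^*(X+\sigma B)<1\le b^*(X).
\]
\end{proposition}

\begin{proof}
Put $\alpha:=1/(q+2)$. Stopping at the first jump gives
\begin{equation}\label{walk_lower}
V^X_r(y)\ge\alpha(1+r),\qquad0\le r\le1,\quad0\le y<1.
\end{equation}
Let $r_0:=\p(M\ge2)$ and $E_0:=\{\oX_\e\ge1\}\cup\{M\ge2\}$. Conditioning on the first jump gives $\p(E_0)=\alpha(1+r_0)$. Let $E_1\subset E_0$ be the event that $X$ jumps exactly once before $\e$, that this jump is upward, and that $B$ is negative from the time of the jump until $\e$. It has positive probability.

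Let $\tX:=X+\sigma B$, with largest rise $\widetilde M$. Then $r_\sigma:=\p(\widetilde M>3/2)\to r_0$ as $\sigma\downarrow0$. By Lemma \ref{lem_V},
\[
V^{\tX}_{r_\sigma}(1-\sigma^2)=\p\Big(\sup_{t\le\e}\tX_t>1-\sigma^2\ \text{ or }\ \widetilde M>3/2\Big),\qquad0<\sigma<1.
\]
On $E_0^c$, and also on $E_1$, the event on the right fails for all small $\sigma$. The upper limit of its probability is therefore at most $\alpha(1+r_0)-\p(E_1)$. Hence there is $p\in(0,\alpha)$ such that, for all small $\sigma$,
\begin{equation}\label{walk_upper}
V^{\tX}_{r_\sigma}(1-\sigma^2)<p(1+r_\sigma).
\end{equation}
Take the cost \eqref{linear_cost} with $p_1=p_2=p$, which is a multiple of $|x|$. By \eqref{linear_G} and \eqref{walk_lower}, $a^*(X)\le-1$. By \eqref{linear_G} and \eqref{walk_upper}, $a^*(\tX)\ge-1+\sigma^2$. Both problems coincide with their mirrored problems, so $b^*=-a^*$ in each.
\end{proof}

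\begin{thebibliography}{99}

\bibitem{AE} A.~B. Abel and J.~C. Eberly. Optimal investment with costly reversibility. \emph{Rev. Econom. Stud.}, 63:581--593, 1996.

\bibitem{AMR} L.~H.~R. Alvarez E., P. Matom\"aki, and T.~A. Rakkolainen. A class of solvable optimal stopping problems of spectrally negative jump diffusions. arXiv:1302.4181, 2013.

\bibitem{BR} P. Bank and F. Riedel. Optimal consumption choice with intertemporal substitution. \emph{Ann. Appl. Probab.}, 11:750--788, 2001.

\bibitem{BY} E.~J. Baurdoux and K. Yamazaki. Optimality of doubly reflected L\'evy processes in singular control. \emph{Stochastic Process. Appl.}, 125:2727--2751, 2015.

\bibitem{Bloom} N. Bloom. The impact of uncertainty shocks. \emph{Econometrica}, 77:623--685, 2009.

\bibitem{Brown} M. Brown. Bounds, inequalities, and monotonicity properties for some specialized renewal processes. \emph{Ann. Probab.}, 8:227--240, 1980.

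\bibitem{Dixit} A. Dixit. Entry and exit decisions under uncertainty. \emph{J. Polit. Econ.}, 97:620--638, 1989.

\bibitem{Grip} G. Gripenberg. On positive, nonincreasing resolvents of Volterra equations. \emph{J. Differential Equations}, 30:380--390, 1978.

\bibitem{HT} J.~M. Harrison and M.~I. Taksar. Instantaneous control of Brownian motion. \emph{Math. Oper. Res.}, 8:439--453, 1983.

\bibitem{JS} J. Jacod and A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, second edition, 2003.

\bibitem{Kemp} J.~H.~B. Kemperman. A Wiener--Hopf type method for a general random walk with a two-sided boundary. \emph{Ann. Math. Statist.}, 34:1168--1193, 1963.

\bibitem{KLRS} {\L}. Kruk, J. Lehoczky, K. Ramanan, and S. Shreve. An explicit formula for the Skorokhod map on $[0,a]$. \emph{Ann. Probab.}, 35:1740--1768, 2007.

\bibitem{Kuz} A. Kuznetsov. Wiener--Hopf factorization and distribution of extrema for a family of L\'evy processes. \emph{Ann. Appl. Probab.}, 20:1801--1830, 2010.

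\bibitem{KRS} A.~E. Kyprianou, V. Rivero, and R. Song. Convexity and smoothness of scale functions and de Finetti's control problem. \emph{J. Theoret. Probab.}, 23:547--564, 2010.

\bibitem{MNPY} D. Mata L\'opez, K. Noba, J.-L. P\'erez, and K. Yamazaki. Optimal dividends and capital injection: A general L\'evy model with extensions to regime-switching models. arXiv:2306.12374, 2023.

\bibitem{Mat} P. Matom\"aki. On solvability of a two-sided singular control problem. \emph{Math. Methods Oper. Res.}, 76:239--271, 2012.

\bibitem{MO} E. Mordecki and F. Oli\'u. Two sided long-time optimization singular control problems for L\'evy processes and Dynkin's games. arXiv:2403.05731, 2024.

\bibitem{Noba} K. Noba. On the optimality of double barrier strategies for L\'evy processes. \emph{Stochastic Process. Appl.}, 131:73--102, 2021.

\bibitem{NY} K. Noba and K. Yamazaki. On singular control for L\'evy processes. \emph{Math. Oper. Res.}, 48, 2023. arXiv:2008.03021.

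\bibitem{Pis} M.~R. Pistorius. On exit and ergodicity of the spectrally one-sided L\'evy process reflected at its infimum. \emph{J. Theoret. Probab.}, 17:183--220, 2004.

\end{thebibliography}

\end{document}
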